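# Function Spaces and Spectra of the Projected and Reflected Sliced Wasserstein Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected and reflected Sliced Wasserstein distances $\mathrm{SW}_1$ and $\mathrm{RW}_1$ define two universal and stable kernels on persistence diagrams. We ask whether these kernels learn the same functions, and how fast. On single-point diagrams, the reproducing kernel Hilbert space of the reflected kernel is a Sobolev space of order $3/2$, strictly contained in that of the projected kernel. Once two points are allowed, neither space contains the other, whatever the bandwidths. Nevertheless, the two kernels have the same spectral decay. On diagrams with at most $N$ points, the $j$-th eigenvalue is $O\bigl(j^{-3/2}(\log j)^{3(N-1)/2}\bigr)$ for every distribution of diagrams, and this order is attained. On diagrams of arbitrary cardinality and bounded total $\alpha$-persistence, with $0<\alpha<1$, the worst-case decay is $j^{-1-1/D+o(1)}$, where $D=\max\{2,\,2\alpha+1/(1-\alpha)\}$. Thus, the kernels see this infinite-dimensional set as $D$-dimensional, and $D=2$ exactly when $\alpha\le1-1/\sqrt2$. We deduce the minimax rates of regression with both kernels.

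## 1 Introduction

A kernel method searches for its predictor in the reproducing kernel Hilbert space (RKHS) of the kernel, and the eigenvalues of the kernel govern how many samples the search needs. For persistence diagrams, Carrière, Cuturi, and Oudot [5] introduced the kernel $k_{\mathrm{SW}}=e^{-\gamma\mathrm{SW}_1}$. Uribe Castañeda and Petrache [17] replaced the projection onto the diagonal by the reflection across it, and obtained a second kernel $k_{\mathrm{RW}}=e^{-\gamma\mathrm{RW}_1}$. They proved that both are positive definite, universal on compact sets, and stable, and they observed nearly equal accuracies on a benchmark.

These properties do not tell the two kernels apart. Universality only says that both spaces are dense in the continuous functions, and the spaces themselves could still coincide. We therefore ask: *do the two kernels have the same RKHS, and how large is it?*

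We measure size by the *effective dimension*, that is, the number $D$ for which the largest possible $j$-th eigenvalue, over all distributions of the data, is $j^{-1-1/D+o(1)}$. With this normalization, the Laplace kernel $e^{-|x-y|}$ on $[0,1]^D$ has effective dimension $D$. Takhanov [15] studies such dimensions for general kernels and compares them with covering numbers. For our kernels, stability and covering numbers give $D\le2N$ on diagrams with at most $N$ points, and they give no finite bound on the classes of unbounded cardinality considered below.

We know of no sharper earlier estimate. Meunier, Pontil, and Ciliberto [12] proved universality and excess risk bounds for Sliced Wasserstein kernels on probability measures. Le and Yamada [10] studied the eigensystem of a different kernel on diagrams. The Sobolev exponent $3/2$ appears in the geometry of the planar Sliced Wasserstein distance in the work of Park and Slepčev [14].

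### Contributions

1. **Different function spaces.** On single-point diagrams, we identify the RKHS of $k_{\mathrm{RW}}$ and show that it is strictly contained in that of $k_{\mathrm{SW}}$. With two or more points, the spaces are incomparable.

2. **Bounded cardinality.** On diagrams with at most $N$ points, both kernels have effective dimension $2$, for every $N$. We determine the worst-case eigenvalues up to constant factors.

3. **Unbounded cardinality.** On diagrams with $\sum\operatorname{pers}(x)^\alpha\le M$, where $0<\alpha<1$, both kernels have effective dimension
$$D(\alpha)=\max\Bigl\{2,\ 2\alpha+\frac1{1-\alpha}\Bigr\}.$$

4. **Learning rates.** The minimax risk over the unit ball of either space is of order $n^{-3/5}(\log n)^{3(N-1)/5}$ in the first setting, whereas covering numbers give only $n^{-(2N+1)/(4N+1)}$. In the second setting, it is $n^{-(D+1)/(2D+1)+o(1)}$.

The classes in the third item arise from smooth functions. A $C^r$-bounded family of functions on a closed $m$-manifold has $O(\varepsilon^{-m/r})$ finite bars longer than $\varepsilon$ [3], so its total $\alpha$-persistence is bounded for every $\alpha>m/r$.

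**Organization of the paper.** Section 2 writes both distances in terms of counts of points in wedges. Section 3 compares the two function spaces. Sections 4 and 5 determine the spectra, and Section 6 derives the learning rates. Three routine proofs are deferred to the appendix.

## 2 Preliminaries

In this section, we collect standard facts on kernels and construct the feature map used in all the proofs. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the bandwidth and on the class of diagrams.

### 2.1 Kernels, widths, and eigenvalues

We write $\mathcal H(K)$ for the RKHS of a positive definite kernel $K$, and $K\preceq K'$ if $K'-K$ is positive definite. The following facts are classical [1].

- **(K1)** If $\Psi$ is a *feature map*, that is, $K(A,B)=\langle\Psi(A),\Psi(B)\rangle$, then $\mathcal H(K)$ consists of the functions $\langle v,\Psi(\cdot)\rangle$, with norm the least possible $\|v\|$. In particular, restricting the kernel to a subset restricts the functions.
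- **(K2)** We have $\mathcal H(K)\subseteq\mathcal H(K')$ if and only if $K\preceq CK'$ for some $C$. The inclusion is then bounded.
- **(K3)** If $K_1\preceq K_1'$ and $K_2\preceq K_2'$, then $K_1K_2\preceq K_1'K_2'$. Moreover, $\mathcal H(K_1)\cdot\mathcal H(K_2)\subseteq\mathcal H(K_1K_2)$.

**Definition 2.1 (Eigenvalues and widths).** *Let $K$ be a bounded continuous kernel on a separable metric space $X$, with feature map $\Psi$. For a probability measure $\rho$ on $X$, let $\lambda_1(\rho)\ge\lambda_2(\rho)\ge\cdots$ be the eigenvalues of the integral operator with kernel $K$ on $L^2(\rho)$. The squared Kolmogorov width is*
$$e_J(K)=\inf_{\dim E\le J}\ \sup_{A\in X}\operatorname{dist}(\Psi(A),E)^2,$$
*where $E$ ranges over linear subspaces. It does not depend on the choice of $\Psi$.*

The nonzero $\lambda_j(\rho)$ are also the eigenvalues of $\int\Psi\otimes\Psi\,d\rho$. Hence, by the min-max principle, they are monotone in $K$ and in the measure $\rho$, and
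$$J\lambda_{2J}(\rho)\le\sum_{j>J}\lambda_j(\rho)\le e_J(K).\tag{1}$$
Likewise, we have $\lambda_J(\rho)\ge a$ whenever $\|f\|_{L^2(\rho)}^2\ge a\|f\|^2_{\mathcal H(K)}$ on a $J$-dimensional subspace of $\mathcal H(K)$.

**Lemma 2.2 (Reduction to finite sets).** *The width $e_J(K)$ is the supremum of the widths of the restrictions of $K$ to finite subsets of $X$.*

*Proof.* See Appendix A. ∎

### 2.2 The two distances as integrals over wedges

We describe a point $x$ with birth $b$ and death $b'$ by its *midlife* $s=(b+b')/2$ and its *height* $h=(b'-b)/2$. Thus, $\operatorname{pers}(x)=2h$, and the diagonal is $\Delta=\{h=0\}$. We use the Euclidean norm in the coordinates $(s,h)$. Diagrams are finite multisets of points with $h>0$.

Let $T$ be the triangle $0\le b\le b'\le L$. For $N\ge1$, $M>0$, and $0<\alpha<1$, we consider the classes
$$X_{N,L}=\{A\subset T:|A|\le N\},\qquad Y_{\alpha,M,L}=\Bigl\{A\subset T:\sum_{x\in A}\operatorname{pers}(x)^\alpha\le M\Bigr\}.$$

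**Definition 2.3 (Projected and reflected kernels [5, 17]).** *Let $x^*=(s,0)$ in the projected case and $x^*=(s,-h)$ in the reflected case, and let $\pi_\theta(x)=b\cos\theta+b'\sin\theta$. The distances $\mathrm{SW}_1$ and $\mathrm{RW}_1$ are the two cases of*
$$d(A,B)=\frac1\pi\int_{-\pi/2}^{\pi/2}\mathcal W_1\bigl(\pi_\theta(A\cup B^*),\,\pi_\theta(B\cup A^*)\bigr)\,d\theta,$$
*where multisets are viewed as counting measures. For $\gamma>0$, we set $k=e^{-\gamma d}$, and we denote the two spaces $\mathcal H(k)$ by $\mathcal H_{\mathrm{SW}}$ and $\mathcal H_{\mathrm{RW}}$.*

Statements without a subscript apply to both cases. When we compare the two kernels, their values of $\gamma$ may differ.

**Definition 2.4 (Wedges).** *For $\omega=(t,u)\in\mathbb R^2$, let*
$$\Gamma^{\mathrm{SW}}_\omega=\{(s,h):h>0,\ s\text{ is strictly between }t-uh\text{ and }t\},\qquad \Gamma^{\mathrm{RW}}_\omega=\{(s,h):|s-t|<|u|h\}.$$
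*Let $\beta_A(\omega)$ be the number of points of $A$ in $\Gamma_\omega$, and let $dm=\frac{\sqrt2}{\pi}(1+u^2)^{-3/2}\,dt\,du$.*

For $u\ne0$, each wedge is an intersection of two open half-planes. Only the wedges indexed by $\mathcal G=\{|t|\le L(1+|u|)\}$ can meet $T$, and $m(\mathcal G)<\infty$. In the reflected case, $\beta_A(\cdot,1)$ is the Betti curve of $A$.

The next lemma is the $L^1$ representation of [17, Lemma 3.10] in our coordinates; see also [2] for this point of view.

**Lemma 2.5 (Feature map).** *For $q\in\{1,2,\dots\}$, let $\Phi(A)(\omega,q)=\mathbf 1[\beta_A(\omega)\ge q]$. Then*
$$d(A,B)=\int|\beta_A-\beta_B|\,dm=\|\Phi(A)-\Phi(B)\|^2,$$
*where the norm is that of $L^2$ for the product of $m$ and the counting measure.*

*Proof.* Put $\phi=\theta-\pi/4$ and $u=\tan\phi$. By periodicity, we may integrate over $|\phi|<\pi/2$, where $\pi_\theta(x)=\sqrt2\cos\phi\,(s+uh)$. At the point $\sqrt2\,t\cos\phi$, the distribution functions of $\pi_\theta(A)$ and $\pi_\theta(A^*)$ differ by $-\operatorname{sgn}(u)\beta_A(t,u)$, for almost every $t$. Since $\mathcal W_1$ is the $L^1$ distance between distribution functions and $\cos\phi\,d\phi=(1+u^2)^{-3/2}du$, the first equality follows. The second holds because the counts are integers. ∎

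Set $G(A,B)=\langle\Phi(A),\Phi(B)\rangle$ and $w(A)=e^{-\gamma G(A,A)}$. Expanding the exponential, as in [8], we obtain
$$k(A,B)=w(A)w(B)\,e^{2\gamma G(A,B)}=w(A)w(B)\sum_{r\ge0}\frac{(2\gamma)^r}{r!}\,G(A,B)^r.\tag{2}$$
Since $G(A,A)=\int\beta_A\,dm$ is proportional to the sum of the heights, we have $w(A)=\prod_{x\in A}e^{-\gamma_dh(x)}$ for some $\gamma_d>0$. In particular, $c\le w\le1$ on each of our classes.

## 3 Comparison of the two function spaces

Let $V$ be the space of restrictions to $T$ of the functions in $H^{3/2}(\mathbb R^2)$ that vanish on $\Delta$, with the quotient norm. For $f\in V$, write $\Sigma_f(A)=\sum_{x\in A}f(x)$. We identify $X_{1,L}$ with $T$, so that the diagonal points represent the empty diagram.

**Theorem 3.1 (Single-point diagrams and linear statistics).** *For all bandwidths, the following hold.*

1. *On $X_{1,L}$, we have $\mathcal H_{\mathrm{RW}}=\mathbb R+V\subsetneq\mathcal H_{\mathrm{SW}}$.*
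2. *On $X_{N,L}$, both spaces contain every polynomial in the statistics $\Sigma_f$ with $f\in V$.*

**Theorem 3.2 (The spaces are incomparable).** *On $X_{N,L}$ with $N\ge2$, and on $Y_{\alpha,M,L}$, neither of $\mathcal H_{\mathrm{SW}}$ and $\mathcal H_{\mathrm{RW}}$ contains the other, for any choice of the two bandwidths.*

**Strategy of the proofs.** Each kernel has a singularity that the other lacks. Every projected wedge has a vertical side, so $\mathcal H_{\mathrm{SW}}$ contains functions with a kink in the midlife. A reflected wedge has two slanted sides, so it can detect at once the death of one bar and the birth of another. We isolate the first effect by a closed formula and the second by a mixed difference.

### 3.1 Auxiliary lemmas

**Lemma 3.3 (Odd reflection).** *If $g\in H^{3/2}(\mathbb R^2)$ vanishes on $\Delta$, then $\operatorname{sgn}(h)\,g(s,|h|)$ belongs to $H^{3/2}(\mathbb R^2)$.*

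*Proof.* See Appendix A. ∎

**Lemma 3.4 (The kernel $G$ on single points).** *On single-point diagrams,*
$$G(x,y)=\frac{\sqrt2}{\pi}\bigl(|x-y^*|+|x^*-y|-|x-y|-|x^*-y^*|\bigr).\tag{3}$$
*Moreover, on $T$ we have $\mathcal H(G_{\mathrm{RW}})=V\subseteq\mathcal H(G_{\mathrm{SW}})$ and $G_{\mathrm{RW}}^2\preceq C\,G_{\mathrm{RW}}$.*

*Proof.* Fix $u$, and write $p_u(s,h)=s+uh$. The values of $t$ with $x\in\Gamma_{t,u}$ form the interval between $p_u(x^*)$ and $p_u(x)$. Two intervals $[a_0,a_1]$ and $[b_0,b_1]$ overlap in length
$$\tfrac12\bigl(|a_1-b_0|+|a_0-b_1|-|a_1-b_1|-|a_0-b_0|\bigr).$$
Since $\int|p_u(z)|(1+u^2)^{-3/2}du=2|z|$, integration in $u$ gives (3). This is the computation behind Chentsov's representation of Lévy's Brownian motion [7].

Next, the identity $|z|=c\int(1-\cos\xi\cdot z)|\xi|^{-3}d\xi$ turns (3) into
$$G(x,y)=c\int(e^{i\xi\cdot x}-e^{i\xi\cdot x^*})\,\overline{(e^{i\xi\cdot y}-e^{i\xi\cdot y^*})}\,|\xi|^{-3}\,d\xi .$$
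By (K1), the elements of $\mathcal H(G)$ are the functions $g(x)-g(x^*)$, where
$$g(x)=\operatorname{Re}\int a(\xi)(e^{i\xi\cdot x}-1)\,d\xi,\qquad\int|a(\xi)|^2|\xi|^3\,d\xi<\infty.$$
The frequencies $|\xi|\le1$ contribute a smooth function to $g$. The others contribute a constant plus a function in $H^{3/2}(\mathbb R^2)$. Hence, on any bounded subset of the closed upper half-plane,
$$\mathcal H(G)=\{g(x)-g(x^*):g\in H^{3/2}(\mathbb R^2)\}.$$
This contains $V$ in the projected case, and equals $V$ in the reflected case by Lemma 3.3.

Finally, let $U$ be a large half-disc centered on $\Delta$ that contains $T$, and let $K_1(x,y)=e^{-|x-y|}$. Both $K_1$ and $K_1^2$ have RKHS $H^{3/2}(\mathbb R^2)$, since their Fourier transforms are comparable to $(1+|\xi|)^{-3}$. On $U$, we have $G_{\mathrm{RW}}\preceq CK_1$ by (K2), and so $G_{\mathrm{RW}}^2\preceq C^2K_1^2$. Thus, each element of $\mathcal H(G^2_{\mathrm{RW}})$ on $U$ is the restriction of a function in $H^{3/2}(\mathbb R^2)$. It vanishes on $U\cap\Delta$, because $G_{\mathrm{RW}}(x,x)=0$ there. Multiplying by a smooth cutoff shows that its restriction to $T$ lies in $V$, and (K2) concludes the proof. ∎

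**Lemma 3.5 (Linear statistics).** *If $f\in V$, then $\Sigma_f\in\mathcal H(G)$ on $X_{N,L}$, with norm at most $C\|f\|_V$.*

*Proof.* By Lemma 3.4, we can write $f(x)=\int v(\omega)\mathbf 1_{\Gamma_\omega}(x)\,dm$ with $\|v\|_{L^2(m)}\le C\|f\|_V$. Then $\Sigma_f(A)=\int v\beta_A\,dm=\langle v\otimes\mathbf 1_{\{1,\dots,N\}},\Phi(A)\rangle$. ∎

### 3.2 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** By Lemma 3.4 and (K3), we have $G_{\mathrm{RW}}^r\preceq C^{r-1}G_{\mathrm{RW}}$ on $T$ for $r\ge1$. Therefore,
$$1+2\gamma G_{\mathrm{RW}}\preceq e^{2\gamma G_{\mathrm{RW}}}\preceq C'(1+G_{\mathrm{RW}}),$$
and $\mathcal H(e^{2\gamma G_{\mathrm{RW}}})=\mathbb R+V$. This space is an algebra containing $e^{\pm\gamma_dh}$, so multiplication by either weight $w$ maps it onto itself. By (2), it follows that $\mathcal H_{\mathrm{RW}}=\mathbb R+V$ and
$$\mathcal H_{\mathrm{SW}}\supseteq w\bigl(\mathbb R+\mathcal H(G_{\mathrm{SW}})\bigr)\supseteq\mathbb R+V.$$

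To see that the inclusion is strict, fix $y=(s_0,h_0)$ in the interior of $T$. The function $w\,G_{\mathrm{SW}}(\cdot,y)$ belongs to $\mathcal H_{\mathrm{SW}}$. Near a point $(s_0,h)$ with $0<h<h_0$, the first three terms in (3) are smooth, while the last is a multiple of $|s-s_0|$. The derivative of this term has a jump and is not locally in $H^{1/2}$. Hence $w\,G_{\mathrm{SW}}(\cdot,y)$ is not locally in $H^{3/2}$, which proves item 1.

For item 2, Lemma 3.5 and (K3) show that every polynomial in the $\Sigma_f$ lies in $\mathcal H(e^{2\gamma G})$. Moreover, $1/w(A)=\prod_{x\in A}(1+g(x))$ with $g=e^{\gamma_dh}-1\in V$. By Newton's identities, $1/w$ is itself a polynomial in $\Sigma_g,\Sigma_{g^2},\dots,\Sigma_{g^N}$. Thus, any polynomial in the $\Sigma_f$ is $w$ times another such polynomial, and so it lies in $\mathcal H(k)$. ∎

**Proof of Theorem 3.2.** The function $w\,G_{\mathrm{SW}}(\cdot,\{y\})$ belongs to $\mathcal H_{\mathrm{SW}}$ on each class. Its restriction to single-point diagrams has a kink at arbitrarily small heights, so it does not belong to $\mathcal H_{\mathrm{RW}}$. It remains to rule out $\mathcal H_{\mathrm{RW}}\subseteq\mathcal H_{\mathrm{SW}}$.

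**▶ Step 1.** A mixed difference.

Let $s_0=L/2$, and fix $0<a\le L/10$ so small that all two-point diagrams in $T$ with heights at most $2a$ belong to the class. For $0<\varepsilon<\min\{a,1/2\}$, $h\in[a,2a]$, and $\sigma\in\{0,1\}$, put
$$x_\sigma(h)=(s_0-h+\sigma\varepsilon,\,h),\qquad y_\sigma(h)=(s_0+h+\sigma\varepsilon,\,h).$$
Thus, $x_\sigma(h)$ dies, and $y_\sigma(h)$ is born, at time $s_0+\sigma\varepsilon$. Define
$$\Theta(F)=\int_a^{2a}\!\!\int_a^{2a}\sum_{\sigma,\tau\in\{0,1\}}(-1)^{\sigma+\tau}F(\{x_\sigma(h),y_\tau(h')\})\,dh\,dh'.$$
By (2), the norm of this functional on $\mathcal H(k)$ is given by
$$\|\Theta\|^2=\sum_{r\ge1}\frac{(2\gamma)^r}{r!}\,\bigl\|\Theta(w\,\Phi^{\otimes r})\bigr\|^2,\tag{4}$$
the term $r=0$ being zero. For a set $P$, put
$$\mu(P)=\int_a^{2a}e^{-\gamma_dh}\bigl(\mathbf 1_P(x_0(h))-\mathbf 1_P(x_1(h))\bigr)\,dh,$$
and define $\mu'(P)$ in the same way with $y_0,y_1$. The value of $\Theta$ on $w(\{x,y\})\mathbf 1_P(x)\mathbf 1_Q(y)$ is $\mu(P)\mu'(Q)$.

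**▶ Step 2.** The reflected norm is at least $c\varepsilon$.

The coordinate $(\omega,2)$ of $\Theta(w\Phi)$ is $\mu(\Gamma_\omega)\mu'(\Gamma_\omega)$. Suppose that $|t-s_0-\varepsilon/2|<\varepsilon/4$ and $|u-1|<\varepsilon/(8a)$. For every $h\in[a,2a]$, both $t-uh-(s_0-h)$ and $t+uh-(s_0+h)$ then lie in $(0,\varepsilon)$. Hence $\Gamma^{\mathrm{RW}}_\omega$ contains $x_1(h)$ and $y_0(h)$, but neither $x_0(h)$ nor $y_1(h)$. So $|\mu(\Gamma_\omega)\mu'(\Gamma_\omega)|\ge c$ on a set of $m$-measure at least $c\varepsilon^2$, and (4) gives the claim.

**▶ Step 3.** The projected norm is at most $C\varepsilon^2\log(1/\varepsilon)$.

Let $g(\omega)$ be the length of the set of $h\in[a,2a]$ for which $\Gamma^{\mathrm{SW}}_\omega$ contains exactly one of $x_0(h)$ and $x_1(h)$. Define $g'$ likewise with $y_0,y_1$. For an $h$ counted by $g$, one of the numbers $t-s_0+h$ and $t-s_0+(1-u)h$ lies in $[0,\varepsilon]$. Consequently,
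$$g\le\min\Bigl\{a,\ \varepsilon+\frac{\varepsilon}{|u-1|}\Bigr\},\qquad\int g(t,u)\,dt\le2a\varepsilon.$$
The same bounds hold for $g'$, with $|u+1|$ in place of $|u-1|$. In particular, $\min\{g,g'\}\le2\varepsilon$ everywhere, and
$$\int(g^2+g'^2)\,dm\le C\varepsilon^2\log\frac1\varepsilon,\qquad\int g^2g'^2\,dm\le C\varepsilon^4\log\frac1\varepsilon.\tag{5}$$

Consider a coordinate $(\omega_l,q_l)_{l\le r}$ of $\Phi(\{x,y\})^{\otimes r}$. It vanishes unless all $\omega_l\in\mathcal G$ and all $q_l\le2$. By inclusion-exclusion, it is a signed sum of at most $3^r$ products $\mathbf 1_P(x)\mathbf 1_Q(y)$, where $P$ and $Q$ are intersections of subfamilies of the $\Gamma_{\omega_l}$. For such sets, $|\mu(P)|\le\sum_lg(\omega_l)$ and $|\mu'(Q)|\le\sum_lg'(\omega_l)$. By the Cauchy–Schwarz inequality,
$$\bigl\|\Theta(w\Phi^{\otimes r})\bigr\|^2\le18^rr^2\sum_{l,l'=1}^r\int_{\mathcal G^r}g(\omega_l)^2g'(\omega_{l'})^2\,dm^{\otimes r}\le C^r\varepsilon^4\log^2\frac1\varepsilon.$$
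Here we used the first bound in (5) for $l\ne l'$ and the second for $l=l'$. Summing in (4) proves the claim.

If $\mathcal H_{\mathrm{RW}}\subseteq\mathcal H_{\mathrm{SW}}$, then the inclusion is bounded, so the reflected norm of $\Theta$ is at most a constant times its projected norm. As $\varepsilon\to0$, this contradicts Steps 2 and 3. ∎

## 4 The spectrum on diagrams of bounded cardinality

Section 3 showed that the two spaces differ. We now show that their eigenvalues have the same order, with an exponent that does not depend on the number of points.

**Theorem 4.1 (Eigenvalues on $X_{N,L}$).** *Let $k$ be either kernel on $X_{N,L}$. The following hold for all $j\ge2$.*

1. *With $C=C(N,L,\gamma)$, and for every probability measure $\rho$,*
$$e_j(k)\le Cj^{-1/2}(\log j)^{3(N-1)/2},\qquad\lambda_j(\rho)\le Cj^{-3/2}(\log j)^{3(N-1)/2}.$$
2. *If $\rho$ dominates a positive multiple of Lebesgue measure on a nonempty open set of $N$-point diagrams, then $\lambda_j(\rho)\ge c_\rho\,j^{-3/2}(\log j)^{3(N-1)/2}$.*

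Taking $\rho$ to be an empirical measure, item 1 also bounds the eigenvalues of every normalized Gram matrix.

**Strategy of the proof.** The order in the theorem is that of hyperbolic cross approximation in the $N$-fold tensor product of $H^{3/2}$ [9], and the lower bound comes from this tensor product. The same wedge can interact with several points, however, so we cannot treat the points independently in the upper bound. Instead, we locate them one at a time, in partitions adapted to the lines that remain relevant. This idea comes from multilevel range searching [11].

### 4.1 Auxiliary lemmas

We use the following form of Chazelle's theorem [6]; see also [11].

**Theorem 4.2 (Hierarchical cuttings).** *There are absolute constants $r_0>1$ and $C$ with the following property. Given $n$ lines in the plane and $1\le r\le n$, there are subdivisions $\Xi_i$ of the plane into possibly unbounded triangles, for $0\le i\le\lceil\log_{r_0}r\rceil$, each refining the previous one. The subdivision $\Xi_i$ has at most $Cr_0^{2i}$ triangles, and the interior of each of them meets at most $n/r_0^i$ of the lines.*

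**Lemma 4.3 (Weighted partitions).** *Let $S\subset\mathbb R^2$ be finite, let $I\ge0$, and consider a measure of total mass at most $W$ on the lines that avoid $S$. There are partitions $\mathcal P_0,\dots,\mathcal P_I$ of $S$, each refining the previous one, such that $|\mathcal P_i|\le C4^i$, with $C$ absolute, and the lines separating two points of any given $Q\in\mathcal P_i$ have measure at most $2^{-i}W$.*

*Proof.* See Appendix A. ∎

**Lemma 4.4 (Multilevel approximation).** *Let $S\subset\mathbb R^2$ be finite, let $N\ge1$, and let $(Z,\nu)$ be a finite measure space. Suppose that each $z\in Z$ is measurably assigned at most $\ell(z)$ lines avoiding $S$, where $\ell\ge1$, and a function $f_z:S^N\to[0,1]$. Assume that $f_z$ is unchanged when one argument is replaced by a point on the same side of all these lines, and that $W=\int\ell^Nd\nu<\infty$.*

*Then, for every integer $I\ge0$, there is a subspace $E\subseteq L^2(\nu)$ such that*
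$$\dim E\le C_N4^I(I+1)^{N-1},\qquad\max_{\mathbf x\in S^N}\operatorname{dist}\bigl(z\mapsto f_z(\mathbf x),E\bigr)^2\le C_N2^{-I}(I+1)^{N-1}W.$$

*Proof.* We argue by induction on $N$. Give each line of $z$ the weight $\ell(z)^{N-1}d\nu(z)$, and apply Lemma 4.3 to the resulting measure, whose mass is at most $W$.

For $Q\in\mathcal P_i$, let $Z_Q$ be the set of $z$ having a line that separates two points of $Q$. Let $Z'_Q=Z_{\widehat Q}\setminus Z_Q$, where $\widehat Q$ is the parent of $Q$, with the convention $Z_{\widehat Q}=Z$ if $i=0$. Then
$$\int_{Z_Q}\ell^{N-1}d\nu\le2^{-i}W,\qquad\int_{Z'_Q}\ell^{N-1}d\nu\le2^{1-i}W.$$

Choose a point $x_Q$ in each cell $Q$. Given $\mathbf x=(x_1,\dots,x_N)$, let $Q_0\supseteq\dots\supseteq Q_I$ be the cells containing $x_1$. The sets $Z'_{Q_0},\dots,Z'_{Q_I},Z_{Q_I}$ partition $Z$, and
$$f_z(\mathbf x)=f_z(x_{Q_i},x_2,\dots,x_N)\qquad(z\in Z'_{Q_i}).$$
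On $Z_{Q_I}$, we approximate by zero, with squared error at most $2^{-I}W$.

If $N=1$, let $E$ be spanned by the functions $\mathbf 1_{Z'_Q}(z)f_z(x_Q)$. There are at most $C4^I$ of them, and no further error occurs.

If $N\ge2$, apply the induction hypothesis for each $Q\in\mathcal P_i$, on $Z'_Q$, to the functions $f_z(x_Q,\cdot)$, with $I-i$ in place of $I$. Let $E$ be the sum of the resulting subspaces, extended by zero. Its dimension is at most
$$\sum_{i=0}^IC4^i\cdot C_{N-1}4^{I-i}(I+1)^{N-2}.$$
The errors have disjoint supports, so the total squared error is at most
$$2^{-I}W+\sum_{i=0}^IC_{N-1}2^{-(I-i)}(I+1)^{N-2}\,2^{1-i}W.$$
These are the required bounds. ∎

### 4.2 Proof of Theorem 4.1

**▶ Step 1.** Upper bounds.

Let $Z$ be the disjoint union of the sets $(\mathcal G\times\{1,\dots,N\})^r$, $r\ge0$, each with $(2\gamma)^r/r!$ times its product measure. Call the resulting measure $\nu$. For $z=(\omega_l,q_l)_{l\le r}$, put
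$$f_z(A)=\prod_{l=1}^r\mathbf 1[\beta_A(\omega_l)\ge q_l].$$
By (2), the map $A\mapsto w(A)f_\cdot(A)\in L^2(\nu)$ is a feature map for $k$.

By Lemma 2.2, it suffices to treat a finite family of diagrams. Let $S$ consist of their points and one diagonal point, which lies in no wedge. Adding copies of this point, we regard each diagram as an element of $S^N$. The value of $f_z$ depends only on the positions of the points relative to the $2r$ boundary lines of the wedges, and these lines avoid $S$ for almost every $z$. With $\ell(z)=2r+1$, we have
$$\int\ell^Nd\nu=\sum_{r\ge0}(2r+1)^N\frac{(2\gamma Nm(\mathcal G))^r}{r!}<\infty.$$
Since $w\le1$, Lemma 4.4 gives $e_J(k)\le C2^{-I}(I+1)^{N-1}$ whenever $J\ge C_N4^I(I+1)^{N-1}$. Taking the largest admissible $I$ yields the bound on the widths, and (1) yields the bound on the eigenvalues.

**▶ Step 2.** Lower bound.

Choose disjoint closed squares $U_1,\dots,U_N$ of side $a$ in the interior of $T$, such that $\rho$ dominates a multiple of Lebesgue measure on the set $U$ of diagrams $\{x_1,\dots,x_N\}$ with $x_i\in U_i$. Let $\chi_i$ be a smooth function with compact support in the interior of $T$, equal to $1$ on $U_i$ and to $0$ on the other squares. Consider the kernel
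$$K_0(x,y)=\sum_{\xi\in\mathbb Z^2}(1+|\xi|)^{-3}e^{2\pi i\,\xi\cdot(x-y)/a},$$
whose RKHS is the periodic space $H^{3/2}$.

If $g\in\mathcal H(K_0)$, then $\chi_ig\in V$ and $\Sigma_{\chi_ig}(A)=g(x_i)$ on $U$. By Lemma 3.5 and (K2), we have $K_0(x_i,y_i)\preceq CG(A,B)$ on $U$. Then (K3) and (2) give
$$w(A)w(B)\prod_{i=1}^NK_0(x_i,y_i)\preceq Ck(A,B).$$

For Lebesgue measure on $U$, the product kernel has eigenvalues $a^{2N}\prod_i(1+|\xi_i|)^{-3}$, and the factors $w$ change them by bounded ratios. Summing over dyadic shells, we find at least $cR^2(\log R)^{N-1}$ tuples with $\prod_i(1+|\xi_i|)\le R$. Each of them gives an eigenvalue at least $cR^{-3}$. Choosing $R$ of order $j^{1/2}(\log j)^{-(N-1)/2}$ proves item 2. ∎

## 5 The spectrum on diagrams of bounded total persistence

The bounds of Section 4 deteriorate with $N$. We now remove the bound on the cardinality. Set
$$D_0=2\alpha+\frac1{1-\alpha}=1+2\alpha+\frac{\alpha}{1-\alpha},\qquad D=\max\{2,D_0\}.$$
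Note that $D_0\le2$ if and only if $\alpha\le1-1/\sqrt2$.

**Theorem 5.1 (Eigenvalues on $Y_{\alpha,M,L}$).** *Let $0<\alpha<1$, and let $k$ be either kernel on $Y_{\alpha,M,L}$. The following hold for all $j\ge2$.*

1. *For every $\eta<1/D$, we have $e_j(k)\le C_\eta j^{-\eta}$, and $\lambda_j(\rho)\le C_\eta j^{-1-\eta}$ for every probability measure $\rho$.*
2. *We have $\sup_\rho\lambda_j(\rho)\ge cj^{-1-1/D}$. Moreover, a single measure $\rho$ satisfies $\lambda_j(\rho)\ge cj^{-1-1/D}(\log j)^{-2}$ for all $j$.*

**Remark 5.2 (The range $\alpha\ge1$).** A class defined by an exponent $\alpha\ge1$ contains a class $Y_{\alpha',M',L}$ for every $\alpha'<1$. Since $D(\alpha')\to\infty$ as $\alpha'\to1$, its effective dimension is infinite.

**Strategy of the proof.** For the upper bound, we split $\Phi$ according to the heights of the points and the size of the count, and average each piece over a suitable grid. The exponential preserves the exponent of the resulting widths.

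The lower bound explains the three terms of $D_0$. There are about $\delta^{-1}$ locations for a window of length $\delta$. A window can hold $\delta^{-\alpha/(1-\alpha)}$ separated small bars and $\delta^{-\alpha}$ bars of height $\delta$. The larger bars count twice, because their number and their individual positions both change the level $q$ at which a small bar is recorded.

### 5.1 Auxiliary lemmas

Put $\kappa=1/\alpha>1$, and order the points of a diagram so that $h_1\ge h_2\ge\cdots$. For a suitable $M_0$, every diagram in $Y_{\alpha,M,L}$ belongs to the class $\mathcal Y$ defined by
$$s_p\in[0,L],\qquad h_p\le M_0\,p^{-\kappa}\quad\text{for all }p.$$

**Lemma 5.3 (Wedges of bounded aperture).** *Restrict $\Phi$ to $|u|\le1$, and replace $m$ by Lebesgue measure. For $0<\delta<1/2$, there is a subspace of dimension at most $C\delta^{-D}\log^2(1/\delta)$ within squared distance $C\delta\log^4(1/\delta)$ of every $\Phi(A)$, $A\in\mathcal Y$.*

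*Proof.* We treat $0\le u\le1$, the other half being symmetric. The variable $t$ ranges over the fixed interval $[-M_0,L+M_0]$.

**▶ Step 1.** Decomposition.

Let $A_i$ consist of the first $2^i$ points of $A$, or all of them if there are fewer, and let $A_{-1}=\emptyset$. Let $I$ be the largest integer with $2^{I(1-\kappa)}\ge\delta$. Then
$$\|\Phi(A)-\Phi(A_I)\|^2\le\sum_{p>2^I}2h_p\le C\delta.$$
Moreover, $\Phi(A_I)$ is the sum of the $O(\log^2(1/\delta))$ indicator functions
$$\Psi=\bigl(\Phi(A_i)-\Phi(A_{i-1})\bigr)\,\mathbf 1[2^l\le q<2^{l+1}],\qquad0\le l\le i\le I.$$
By the triangle inequality, it suffices to approximate each of them, with squared error $C\delta$, in a space of dimension $C\delta^{-D}$ that does not depend on $A$.

Fix $i$ and $l$, and write
$$P=2^i,\qquad Q=2^l,\qquad v=\min\{P^{1-\kappa},Q^{-\kappa}\}.$$
Let $F$ be the set of $t$ for which $\Psi(t,\cdot,\cdot)$ is not identically zero. If $t\in F$, then $|t-s_p|<h_p$ for some $p>P/2$. The same inequality holds for at least $Q$ indices, and hence for at least $Q/2$ indices $p>Q/2$. Therefore,
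$$|F|\le\min\Bigl\{\sum_{p>P/2}2h_p,\ \frac2Q\sum_{p>Q/2}2h_p\Bigr\}\le Cv.$$
If $Qv\le\delta$, we approximate $\Psi$ by zero. From now on, assume that $Qv>\delta$.

**▶ Step 2.** Averaging.

Divide the range of $t$ into $\lceil P/\delta\rceil$ equal intervals, and that of $u$ into $\lceil Qv/\delta\rceil$ equal intervals. Divide the $Q$ levels into consecutive blocks of length $q_0$, where $q_0$ is the largest power of $2$ not exceeding $\max\{1,\delta/v\}$.

We average $\Psi$ over the resulting cells. The three one-variable averaging operators are contractions in $L^1$, so the total $L^1$ error is at most the sum of their errors. In one variable, an indicator function differs from its averages only on cells that contain a jump.

- For fixed $u$, the functions $t\mapsto\Psi(t,u,q)$ have at most $4P$ jumps in total, since each point enters and leaves the wedge once. The error in $t$ is at most $C\delta$.
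- For fixed $(t,q)$, there are at most two jumps in $u$, since the wedges increase with $u$. There are none unless $t\in F$. The error in $u$ is at most $2Q|F|/\lceil Qv/\delta\rceil\le C\delta$.
- For fixed $(t,u)$, there are at most two jumps in $q$. The error in $q$ is zero if $q_0=1$, and at most $2q_0|F|\le C\delta$ otherwise.

Since the pointwise error is at most $1$, the squared $L^2$ error is also at most $C\delta$.

**▶ Step 3.** The dimension.

The number of cells is at most
$$C\,PQ^2\,\delta^{-2}\,v\,\min\{1,v/\delta\}.$$
The definitions of $v$ and $I$ give $Q\le v^{-\alpha}$ and $P\le\max\{v,\delta\}^{-\alpha/(1-\alpha)}$. If $\delta\le v\le1$, the number of cells is thus at most $C\delta^{-2}v^{2-D_0}\le C\delta^{-D}$. If $v<\delta$, it is at most $C\delta^{-3-\alpha/(1-\alpha)}v^{2-2\alpha}\le C\delta^{-D_0}$. ∎

**Lemma 5.4 (Widths of an exponential).** *Let $K$ be a bounded kernel with $e_J(K)\le CJ^{-\eta}$ for all $J\ge1$. Then $e_J(e^K)\le C'J^{-\eta'}$ for every $0<\eta'<\eta$.*

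*Proof.* Summing nearly optimal subspaces of dimensions $1,2,4,\dots$, we obtain nested subspaces $E_i$ with $\dim E_i\le2^i$ and squared error at most $C2^{-\eta i}$. Projecting the feature map onto their successive orthogonal differences gives $K=\sum_{i\ge1}K_i$, where $K_i$ is positive definite of rank at most $2^i$ and $K_i(A,A)\le C2^{-\eta i}$. Then
$$e^K=\sum_{(r_i)}\prod_i\frac{K_i^{r_i}}{r_i!},$$
where the sum runs over finitely supported sequences of nonnegative integers.

Keep the terms with $\sum_ii\,r_i\le I$. Each has rank at most $2^I$. Their number is at most $e^{C\sqrt I}$, by the classical bound on the number of partitions of an integer. The remaining terms form a positive definite kernel. For $\eta'<\eta''<\eta$, its diagonal is at most
$$2^{-\eta''I}\exp\Bigl(\sum_i2^{\eta''i}K_i(A,A)\Bigr)\le C2^{-\eta''I}.$$
Hence $e_J(e^K)\le C2^{-\eta''I}$ whenever $J\ge2^Ie^{C\sqrt I}$, which proves the lemma. ∎

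### 5.2 Proof of Theorem 5.1

**▶ Step 1.** Upper bounds.

Fix $0<\eta<1/D$. By Lemma 5.3, the part $|u|\le1$ of $\Phi$ can be approximated in dimension $J\ge0$ with squared error $C(J+1)^{-\eta}$.

For $R=2^i$ with $i\ge1$, consider the part $R/2<|u|\le R$. The substitution $(t,u,s)=(Rt',Ru',Rs')$ preserves membership in wedges and maps $\mathcal Y$ into itself. On this part, $dm\le CR^{-1}dt'\,du'$. So it can be approximated in dimension $J_i$ with squared error $C2^{-i}(J_i+1)^{-\eta}$.

Take $J_i=\lfloor2^{-i-1}J\rfloor$ for all $i\ge0$, where $i=0$ stands for $|u|\le1$. Since $\eta<1$, summation gives $e_J(G)\le CJ^{-\eta}$. As $\eta<1/D$ is arbitrary, item 1 follows from Lemma 5.4, (2), and (1).

**▶ Step 2.** A family of diagrams.

The class contains a small square of single-point diagrams, so Theorem 4.1(2) with $N=1$ proves item 2 when $D=2$. It remains to obtain the exponent $D_0$.

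For a large integer $P$, set
$$\varepsilon=\frac12\Bigl(\frac M{2P}\Bigr)^{\kappa},\qquad\delta=10P\varepsilon,\qquad Q=\Bigl\lfloor\frac{M}{8(2\delta)^\alpha}\Bigr\rfloor,\qquad W=\Bigl\lfloor\frac L{40\delta}\Bigr\rfloor,$$
and put $z_i=L/4+10i\delta$. Choose independently and uniformly
$$i\in\{1,\dots,W\},\qquad o\in\{0,\dots,Q-1\},\qquad\sigma\in\{0,1\}^P,\qquad\tau\in\{0,1\}^Q.$$
Let $A(i,o,\sigma,\tau)$ consist of the following points, in the coordinates $(s,h)$:

- $3o$ copies of $(z_i+\delta,\ \delta)$;
- the points $\bigl(z_i+\delta(1-\frac aQ+\frac{\tau_a}{2Q}),\ \delta\bigr)$, for $1\le a\le Q$;
- the points $(z_i+2\delta+10(p-1)\varepsilon,\ \varepsilon)$, for those $1\le p\le P$ with $\sigma_p=1$.

For large $P$, these points lie in $T$, and their total $\alpha$-persistence is at most $4Q(2\delta)^\alpha+P(2\varepsilon)^\alpha\le M$. Let $\rho_P$ be the law of this diagram.

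Let $R_{i,p,a}$ be the set of $(t,u)$ satisfying
$$0<t-z_i-2\delta-10(p-1)\varepsilon<\varepsilon,\qquad0<\frac{t-u\delta-z_i}{\delta}-\Bigl(1-\frac aQ\Bigr)<\frac1{2Q}.$$
These sets are pairwise disjoint, have area $\varepsilon/(2Q)$, and lie in the strip $1<u<3$. Hence $m(R_{i,p,a})\ge c\varepsilon/Q$.

Consider a wedge of either kind indexed by $R_{i,p,a}$. It contains no point of a diagram whose window index differs from $i$, since all such points have $|s-t|\ge7\delta>uh$. In window $i$, a point of height $\delta$ lies in the wedge exactly when $s>t-u\delta$. Among the points of height $\varepsilon$, the wedge contains the $p$-th, if present, and no other. Therefore,
$$\beta_{A(i,o,\sigma,\tau)}=3o+(a-1)+\tau_a+\sigma_p\qquad\text{on }R_{i,p,a}.\tag{6}$$

**▶ Step 3.** Lower bounds.

Define
$$f_{i,o,p,a}(A)=\frac1{m(R_{i,p,a})}\int_{R_{i,p,a}}\bigl(\Phi(A)(\omega,3o+a+1)-\Phi(A)(\omega,3o+a+2)\bigr)\,dm.$$
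The integrand is the indicator of $\beta_A=3o+a+1$. By (6), and since $0\le\tau_a+\sigma_p\le2$,
$$f_{i,o,p,a}\bigl(A(i',o',\sigma,\tau)\bigr)=\mathbf 1[i'=i,\ o'=o]\,\sigma_p\tau_a.$$

There are $J=WQ^2P$ of these functions. Their coefficient vectors against $\Phi$ have disjoint supports and squared norms at most $CQ/\varepsilon$. Thus, if $f$ is their linear combination with coefficient vector $v\in\mathbb R^J$, then (2) gives
$$\|wf\|_{\mathcal H(k)}^2\le C\frac Q\varepsilon|v|^2.$$

On the other hand, condition on $(i,o)$, and expand $f$ in the orthonormal basis of products of the signs $2\sigma_p-1$ and $2\tau_a-1$. The coefficient of $(2\sigma_p-1)(2\tau_a-1)$ is $v_{i,o,p,a}/4$. Since $w\ge c$, it follows that
$$\|wf\|^2_{L^2(\rho_P)}\ge\frac{c\,|v|^2}{WQ}.$$
The min-max principle now gives $\lambda_J(\rho_P)\ge c\varepsilon/(WQ^2)\ge c\delta/J$.

Finally, $W\asymp\delta^{-1}$, $Q\asymp\delta^{-\alpha}$, and $P\asymp\delta^{-\alpha/(1-\alpha)}$. So $J\asymp\delta^{-D_0}$ and $\lambda_J(\rho_P)\ge cJ^{-1-1/D_0}$. Along $P=2^l$, the values of $J$ are comparable to a geometric sequence, so this proves the first assertion of item 2 for every $j$. For the second, take the mixture of the measures $\rho_{2^l}$ with weights proportional to $l^{-2}$. ∎

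## 6 Learning rates

The passage from eigenvalues to rates is standard; see [4]. Suppose that we observe $y_i=f(A_i)+\xi_i$ for $1\le i\le n$, where the diagrams $A_i$ have law $\rho$, the noises $\xi_i$ are standard Gaussian, and all are independent. For a class $X$, let
$$\mathcal R_n(X)=\sup_\rho\ \inf_{\hat f}\ \sup_{\|f\|_{\mathcal H(k)}\le1}\mathbb E\,\|\hat f-f\|^2_{L^2(\rho)}.$$

**Corollary 6.1 (Minimax rates).** *For either kernel and any fixed bandwidth,*
$$\mathcal R_n(X_{N,L})\asymp n^{-3/5}(\log n)^{3(N-1)/5},\qquad\mathcal R_n(Y_{\alpha,M,L})=n^{-\frac{D+1}{2D+1}+o(1)}.$$
*Kernel ridge regression attains both rates, with a penalty that does not depend on $\rho$.*

*Proof.* We use [13, Theorem 1], which, as noted there, also holds in Hilbert spaces. Since $k(A,A)=1$ and $\|f\|_{\mathcal H(k)}\le1$, it bounds the risk of ridge regression with penalty $\zeta>0$ by
$$\Bigl(1+\frac1{\zeta n}\Bigr)^2\zeta+\Bigl(1+\frac1{\zeta n}\Bigr)\frac1n\sum_j\frac{\lambda_j(\rho)}{\lambda_j(\rho)+\zeta}.$$
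With $\zeta=J/n$, inequality (1) bounds this by $6J/n+2e_J(k)/J$.

For the lower bound, let $\varphi_j$ be orthonormal eigenfunctions, and consider the functions $a\sum_{j\le J}\pm\varphi_j$ with $a^2=\min\{\lambda_J(\rho)/J,1/n\}$. They lie in the unit ball of $\mathcal H(k)$. Changing one sign changes the law of the sample by a Kullback–Leibler divergence $2na^2\le2$. Assouad's lemma [16, Theorem 2.12] therefore gives a risk of at least
$$cJa^2=c\min\{\lambda_J(\rho),J/n\}.$$

Now apply Theorem 4.1 with $J\asymp n^{2/5}(\log n)^{3(N-1)/5}$, and Theorem 5.1 with $J\asymp n^{D/(2D+1)}$. ∎

In particular, by Theorem 3.1(2), either kernel learns any fixed polynomial in the statistics $\Sigma_f$, $f\in V$, at the first rate or faster, for every distribution on $X_{N,L}$.

## 7 Concluding remarks

Replacing projection by reflection changes the set of functions that the kernel represents, and with two or more points no choice of bandwidth makes one set contain the other. It does not change the spectral decay. Both kernels have effective dimension $2$ on diagrams of bounded cardinality. They keep this dimension on diagrams of bounded total $\alpha$-persistence exactly when $\alpha\le1-1/\sqrt2$, and they keep a finite one exactly when $\alpha<1$.

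Three questions remain open. First, we have no explicit description of the two spaces for $N\ge2$, and we do not know whether they depend on the bandwidth. Second, Theorem 5.1 determines the exponent but leaves a factor $j^{o(1)}$. Third, we have not optimized the dependence on $N$ of the constant in Theorem 4.1.

## Appendix A Deferred proofs

**Proof of Lemma 2.2.** Suppose that every finite subset has width less than $e$. Choose increasing finite sets with dense union. For the $n$-th set, choose a subspace with squared error at most $e$, and an orthonormal basis $v_1^n,\dots,v_J^n$ of it, padded with zeros if necessary. Along a subsequence, each $v_i^n$ converges weakly to some $v_i$.

Bessel's inequality passes to the limit, so $\sum_i\langle y,v_i\rangle^2\le\|y\|^2$ for every $y$. Let $\Pi$ be the orthogonal projection onto the span of the $v_i$. For $A$ in the union, taking $y=\Pi\Psi(A)$ gives
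$$\|\Pi\Psi(A)\|^2\ge\lim_n\sum_i\langle\Psi(A),v_i^n\rangle^2\ge\|\Psi(A)\|^2-e.$$
By continuity, this holds on all of $X$, so $e_J(K)\le e$. The reverse inequality is immediate. ∎

**Proof of Lemma 3.3.** Let $\tilde g$ be the odd reflection. Since $(1+|\xi|)^3\asymp1+|\xi_1|^3+|\xi_2|^3$, it suffices to check the regularity in each variable separately. The regularity in $s$ is unchanged by reflection. Since $g(s,0)=0$, we have $\partial_h\tilde g(s,h)=(\partial_hg)(s,|h|)$. Finally, even reflection is bounded on $H^{1/2}(\mathbb R)$, as one sees by using $\bigl||h|-|h'|\bigr|\le|h-h'|$ in the seminorm $\iint|f(h)-f(h')|^2|h-h'|^{-2}\,dh\,dh'$. ∎

**Proof of Lemma 4.3.** We may assume that the total mass is positive and, after decreasing $W$, that it equals $W$. The lines avoiding $S$ fall into finitely many classes according to the partition of $S$ that they induce. Choose an integer $n_0$ larger than both $2^{I+1}$ and the number of classes. Represent each class of mass $b$ by $\lceil n_0b/W\rceil$ of its lines, in general position. The total number $n$ of lines lies between $n_0$ and $2n_0$.

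Apply Theorem 4.2 with $r=2^{I+1}$, and assign each point of $S$ to a nested sequence of closed triangles containing it. Let $\mathcal P_i$ be the partition induced by the first subdivision $\Xi_l$ with $r_0^l\ge2^{i+1}$. It has at most $C4^i$ parts. A line that avoids $S$ and separates two points of a part meets the interior of its triangle. At most $n/2^{i+1}\le n_0/2^i$ of the chosen lines do so, and hence the separating classes have total mass at most $2^{-i}W$. ∎
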